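# Query-Optimal Learning of Regular Pattern Languages from One Positive Example

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A regular pattern is a string of constants and variables in which no variable is repeated. Matsumoto, Uchida, Shoudai, Suzuki and Miyahara showed that its language can be identified from one positive example of length $n$ with $O(n)$ membership queries. We determine the query complexity of this problem up to a constant factor. Over an alphabet of size $\sigma\ge2$, a pattern of length $m$ with $k\ge1$ maximal runs of variables is identified in deterministic polynomial time with $O(\min\{k\log(2n/k),\,m\log\sigma\})$ queries. A matching lower bound holds even for randomized learners. If running time is not restricted, the counting bound is attained up to a constant factor on every instance: any $N$ regular patterns that share the given example can be told apart with at most $15\log_2N$ queries.

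**key words:** regular pattern, membership query, exact learning, query complexity, extended teaching dimension

## 1. Introduction

A *pattern*, in the sense of Angluin [1], is a finite string of constants and variables. Its language consists of the strings produced by substituting non-empty constant strings for the variables. The pattern is *regular* when no variable is repeated. For instance, the regular pattern $x01yz0$ generates $11010110$ by $x:=11$, $y:=0$, $z:=11$. It has length 6 and two maximal runs of variables, $x$ and $yz$.

We study the exact identification of such languages by membership queries [2]. These queries alone cannot locate even a singleton language efficiently. Following Marron [3], we therefore give the learner one string $w$ of the target language in advance. Let $n=|w|$.

Matsumoto and Shinohara [4] learned all regular patterns in this setting with $O(n^2)$ queries. Matsumoto, Uchida, Shoudai, Suzuki and Miyahara [5, Theorem 1] lowered the number to $O(n)$, which to our knowledge is the best previous bound. Both algorithms delete or change one letter of the example per query. Their cost is thus at least proportional to $n$, however simple the target is.

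In this paper, we prove three results for every alphabet of size $\sigma\ge2$.

1. A target of length at most $m$ with at most $k$ variable runs is identified in polynomial time with $O(\min\{k\log(2n/k),\,m\log\sigma\})$ queries (Theorem 1). This is always $O(n)$. It is $O(\log n)$ for fixed $k$, and it is $O(m)$ for a fixed alphabet, whatever the length of the example.
2. For every example $w$ and every prior distribution $\mu$, the target $\pi_*$ is identified with at most $15(\log_2(1/\mu(\pi_*))+1)$ queries (Theorem 2). For every subclass and every example, membership queries are within a factor of 15 of arbitrary yes/no questions about the target.
3. The bound of Theorem 1 is optimal in $n,m,k$ and $\sigma$ simultaneously, for $k\ge2$ (Theorem 3).

Our queries join many strings by long runs of one letter. Such a run can absorb variables, but no constant part of the target can span it. This makes binary search possible. It also lets us verify any intermediate state of the learner with at most 12 queries, which is the key to the second result.

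Several ingredients come from other work. The combination of small specifying sets with the halving algorithm is due to Hegedűs [6], who built on work of Moshkov; see also [7]. Our contribution is that specifying sets of size 15 exist for *every* hypothesis language. Teaching sets, which correspond to the case in which the hypothesis is the target itself, were studied for regular patterns in [8]–[10]. The negative string in Lemma 6 adapts a construction for subsequences given by Gao [10]. Learning a hidden subsequence by membership queries, a step in Lemma 5, was treated in [11], [12]. Fici, Prezza and Venturini [13] proved an analogue of Theorem 2 for a different problem, the reconstruction of a binary string from substring queries.

Section 2 fixes the notation and the model. Section 3 gives the polynomial-time algorithm, and Sect. 4 gives the algorithm for an arbitrary prior. Section 5 discusses optimality, and Sect. 6 concludes.

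## 2. Preliminaries

### 2.1 Regular Patterns and Embeddings

Let $\Sigma$ be a finite alphabet of size $\sigma\ge2$ that contains $0$ and $1$. Logarithms have base 2. The empty string is $\varepsilon$. We write $y[i:j]$ for $y[i]\cdots y[j]$, which is $\varepsilon$ if $i>j$, and $y[i:]$ for $y[i:|y|]$. Substrings are contiguous, while subsequences need not be.

Since the names of the variables do not matter, we write each of them as $\diamond$. A regular pattern is then a non-empty string $\pi$ over $\Sigma\cup\{\diamond\}$. Its language $L(\pi)$ is obtained by replacing the occurrences of $\diamond$ independently with strings in $\Sigma^+$. A *variable run* is a maximal non-empty substring consisting of $\diamond$'s. Let $\mathcal{RP}(w)$ be the set of regular patterns whose language contains $w$. All of them have length at most $|w|$.

For $c\in\Sigma$, let $\pi(c)$ be the result of replacing every $\diamond$ with $c$. The strings $\pi(0)$ and $\pi(1)$ determine $\pi$, as they differ exactly at the variables. Likewise, the set of shortest strings of $L(\pi)$ determines $\pi$, so different patterns have different languages.

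An *embedding* of $\pi$ in a string $y$ is a strictly increasing map from the positions of $\pi$ to those of $y$ that sends each constant to the same letter, and any two adjacent constants to adjacent positions. A pattern is *open* if it begins and ends with $\diamond$.

For an open pattern, $y\in L(\pi)$ if and only if $\pi$ embeds in $y$. Indeed, a substitution gives an embedding by sending each variable to the first letter of its value. Conversely, an embedding leaves at least $g$ letters for each variable run of length $g$.

### 2.2 Learning Model

The learner receives a string $w$ of length $n$ and must output the unknown target $\pi_*\in\mathcal{RP}(w)$. A *membership query* $\mathbf{MQ}(y)$, for $y\in\Sigma^*$, returns true if $y\in L(\pi_*)$ and false otherwise.

We use doubling search [14] in the following form. Let $Q$ be a predicate on $\{1,\dots,N-1\}$, not necessarily monotone. Declare $Q(0)$ false and $Q(N)$ true. A *transition* is an $x\in\{1,\dots,N\}$ with $Q(x-1)$ false and $Q(x)$ true.

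The routine $\mathit{Search}(Q,N)$ evaluates $Q$ at $\min\{2^e,N\}$ for $e=0,1,\dots$ until the value is true. It then bisects between the last false point and this true point, and returns a transition $x$. If the doubling stops at $e\ge1$, then $x>2^{e-1}$ and at most $2e$ evaluations are made. So the cost is always at most $2\log(2x)$.

Each evaluation will be one membership query. We call the queries for $Q(x-1)$ and $Q(x)$ the *deciding queries*. There are at most two, and their answers show that $x$ is a transition.

## 3. A Query-Optimal Polynomial-Time Algorithm for Regular Pattern Languages

The goal of this section is the following theorem.

**Theorem 1:** There is a deterministic algorithm that, given a positive example $w$ of length $n$, outputs the target $\pi_*$ in time polynomial in $n$. If $\pi_*$ has length at most $m$ and at most $k$ variable runs, where $1\le k\le m\le n$, it uses
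$$O\bigl(\min\{k\log(2n/k),\ m\log\sigma\}\bigr)$$
membership queries. The algorithm is not given $k$ or $m$, and the implied constant is absolute.

We first describe the queries, then the algorithm, and finally prove the theorem.

### 3.1 Blocks, Gaps and Separated Lists

Fix a letter $c$ and an open pattern $\pi$ of length at most $n$. A *gap* of $\pi$ is a maximal substring over $\{c,\diamond\}$ that contains a $\diamond$. The gaps $\alpha_0,\dots,\alpha_r$ give a factorization
$$\pi=\alpha_0t_1\alpha_1\cdots t_r\alpha_r .$$
We call $t_1,\dots,t_r$ the *blocks*. Each is a non-empty constant string whose first and last letters differ from $c$. The pattern $\pi$ has at least $r+1$ variable runs.

Let $C=c^{n+1}$. For a list $Y=(y_1,\dots,y_h)$ of possibly empty strings, put
$$\langle Y\rangle=Cy_1Cy_2C\cdots y_hC .$$
Commas denote concatenation of lists, a string is identified with a one-entry list, and $Y\preceq Z$ means that the list $Y$ is a subsequence of the list $Z$.

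For $0\le i\le j\le r$, let $\pi_{i,j}=\alpha_it_{i+1}\cdots t_j\alpha_j$. We write
$$i\xrightarrow{Y}j\quad\text{if }\pi_{i,j}\text{ embeds in }\langle Y\rangle .$$
In particular, $\langle Y\rangle\in L(\pi)$ if and only if $0\xrightarrow{Y}r$.

**Example 1:** Let $\pi={\diamond}01{\diamond}0{\diamond}110{\diamond}$ and $c=0$. The gaps are ${\diamond}0$, ${\diamond}0{\diamond}$ and $0{\diamond}$. The blocks are $1$ and $11$. The relation $0\xrightarrow{Y}2$ holds for $Y=(1,11)$ and fails for $Y=(111)$.

**Lemma 1:** The following statements hold.

1. We have $i\xrightarrow{Y}i$ for all $Y$, and $i-1\xrightarrow{t_i}i$. If $i\xrightarrow{Y}j$ and $i\le i'\le j'\le j$, then $i'\xrightarrow{Y}j'$.
2. An embedding of $\pi_{i,j}$ in $\langle Y\rangle$ maps each block into a single entry of $Y$.
3. If $\pi_{i,j}$ is embedded in some string so that all its blocks lie within one occurrence of a substring $y$, then $i\xrightarrow{y}j$.
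4. We have $i\xrightarrow{Y,Z}j$ if and only if $i\xrightarrow{Y}l\xrightarrow{Z}j$ for some $l$.
5. If $Y\preceq Z$ and $i\xrightarrow{Y}j$, then $i\xrightarrow{Z}j$. In particular, $(t_1,\dots,t_r)\preceq Z$ implies $\langle Z\rangle\in L(\pi)$.

**Proof.** (1) A gap can be mapped to consecutive positions at either end of $C$. The last claim follows by restricting an embedding.

(2) A block is mapped to an interval of length at most $n$ whose end letters differ from $c$. This interval cannot begin in, end in, or contain a copy of $C$.

(3) By (1), assume $i<j$. The symbols mapped to the left of $y$ belong to $\alpha_i$. Move them to the last positions of the left copy of $C$ in $CyC$, and treat the right side symmetrically. Adjacent constants remain adjacent, so this is an embedding.

(4) Suppose $i\xrightarrow{Y,Z}j$. By (2), for some $l$ the blocks up to $t_l$ lie in entries of $Y$ and the others lie in entries of $Z$. Apply (3) to the entries of $Y$ joined by copies of $C$, and likewise for $Z$. An empty list is covered by (1).

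Conversely, choose a variable of $\alpha_l$. Use the embedding in $\langle Y\rangle$ up to and including this variable, and the embedding in $\langle Z\rangle$ after it. This embeds $\pi_{i,j}$ in $\langle Y\rangle\langle Z\rangle$. At least $n+1$ positions of the middle $CC$ are unused. Deleting $n+1$ of them gives an embedding in $\langle Y,Z\rangle$.

(5) Split the relation into one step per entry by (4). Insert a trivial step from (1) for each extra entry of $Z$, and recombine. ∎

For non-negative integers $a_0,\dots,a_r$, put
$$G(a_0,\dots,a_r)=c^{a_0}t_1c^{a_1}\cdots t_rc^{a_r}.$$
This string and $\pi$ have the same number of constants different from $c$. An embedding must match these in order, so it sends each block to its displayed copy. Since $c^a\in L(\alpha_i)$ whenever $a\ge|\alpha_i|$, we obtain
$$G(a_0,\dots,a_r)\in L(\pi)\iff a_i\ge|\alpha_i|\text{ for all }i.\tag{1}$$

### 3.2 Outline of Algorithm *LearnPattern*

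The algorithm first finds the constant prefix and suffix of $\pi_*$. Removing them leaves an open pattern $\pi$. For $c=0$ and $c=1$, it then finds the blocks and the gap lengths of $\pi$. These give $\pi(0)$ and $\pi(1)$, and hence $\pi$.

For a letter $a$, let $\bar a$ be a letter different from $a$. For $1\le x\le n$, put
$$A_x=w[1:x-1]\,\overline{w[x]}\,w,\qquad B_x=w\,\overline{w[n-x+1]}\,w[n-x+2:].$$

**Algorithm 1** *LearnPattern*

```
Input: a positive example w of length n
1: p := Search(x ↦ MQ(A_x), n+1) − 1;  q := Search(x ↦ MQ(B_x), n+1) − 1;
2: if p + q ≥ n then output w and stop;
3: s := w[1:p];  w° := w[p+1:n−q];  s' := w[n−q+1:];
   /* below, MQ°(y) stands for MQ(s y s') */
4: for c = 0, 1 do
5:    g_c := FindGaps(FindBlocks(w°, c), c);
6: output s τ s', where τ is the pattern with τ(0) = g_0 and τ(1) = g_1;
```

**Procedure 2** *FindBlocks*

```
Input: the string w° and a letter c
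1: U := ();  z := w°;
2: while z ≠ ε do
3:    x := Search(x ↦ not MQ°(⟨U, z[x+1:]⟩), |z|+1);
4:    if x ≤ |z| then
5:       v := z[x:];
6:       ℓ := Search(ℓ ↦ MQ°(⟨U, v[1:ℓ], v[2:]⟩), |v|);
7:       append v[1:ℓ] to U;
8:    z := z[x+1:];
9: output U;
```

**Procedure 3** *FindGaps*

```
Input: a list of h strings, used as the blocks in G, and a letter c
1: for j = 0, ..., h do
2:    a_j := Search(x ↦ MQ°(G(a_0, ..., a_{j−1}, x, n, ..., n)), n);
3: output G(a_0, ..., a_h);
```

**Example 2:** Take $\pi$ and $c$ from Example 1, and $w^\circ=1011011101$. The first iteration of *FindBlocks* finds $v=11011101$ and the block $1$. The second finds $v=1101$ and the block $11$. The third finds no block. Then *FindGaps* finds the lengths $2,3,2$ and returns $\pi(0)=0010001100$.

### 3.3 Correctness of Algorithm *LearnPattern*

We describe progress by three kinds of *states*.

- The *end state* $(p,q)$ is *true* if $p$ and $q$ are the lengths of the longest variable-free prefix and suffix of $\pi_*$.
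- A *block state* $(U;z)$, with $U=(u_1,\dots,u_j)$, is *true* if $j$ is the least index with $j\xrightarrow{z}r$, and $u_i=t_i$ for all $i\le j$.
- A *gap state* $(a_0,\dots,a_{j-1})$ is *true* if $a_i=|\alpha_i|$ for all $i<j$.

The minimality in a block state plays a role like that of left non-redundancy in [5]. Lemmas 2–4 use only the fact that each call of *Search* returns a transition. This will matter in Sect. 4.

**Lemma 2:** Line 1 of *LearnPattern* produces the true end state. If $p+q\ge n$, then $\pi_*=w$. Otherwise $\pi_*=s\pi s'$ for an open pattern $\pi$ with $w^\circ\in L(\pi)$, and $\mathbf{MQ}^\circ$ decides $L(\pi)$.

**Proof.** Let $s_0$ be the longest variable-free prefix of $\pi_*$. If $|s_0|\ge x$, every string in $L(\pi_*)$ begins with $w[1:x]$, so $A_x\notin L(\pi_*)$.

If $|s_0|<x\le n$, then a variable follows $s_0$. The string $A_x$ is obtained from $w$ by inserting a string just after $s_0$. This variable absorbs the insertion, so $A_x\in L(\pi_*)$. Thus the only transition is $|s_0|+1$. The suffix is symmetric.

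If $\pi_*$ has no variable, then $\pi_*=w$ and $p=q=n$. Otherwise $p+q<|\pi_*|\le n$, and $sys'\in L(s\pi s')$ is equivalent to $y\in L(\pi)$. ∎

From now on, blocks and gaps refer to this pattern $\pi$.

**Lemma 3:** The initial state of *FindBlocks* is true, and each iteration turns a true state into a true state. In a true state $(U;\varepsilon)$, we have $U=(t_1,\dots,t_r)$.

**Proof.** The first claim holds because $w^\circ\in L(\pi)$. The last holds because $j\xrightarrow{\varepsilon}r$ is equivalent to $j=r$.

Let $(U;z)$ be true, with $U=(t_1,\dots,t_j)$. We have $0\xrightarrow{U}j$. Moreover, $0\xrightarrow{U}l$ implies $l\le j$, by Lemma 1(2) and a comparison of total lengths. By Lemma 1(1) and (4), every list $Z$ therefore satisfies
$$\langle U,Z\rangle\in L(\pi)\iff j\xrightarrow{Z}r.\tag{2}$$

By (2) and $j\xrightarrow{z}r$, the transition $x$ in line 3 satisfies $j\xrightarrow{z[x:]}r$. If $x=|z|+1$, then $j=r$ and the new state $(U;\varepsilon)$ is true.

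Otherwise $j\xrightarrow{v}r$ holds and $j\xrightarrow{v[2:]}r$ fails. In particular, $j<r$. Fix an embedding of $\pi_{j,r}$ in $\langle v\rangle$. By Lemma 1(3), some block covers the first letter of $v$. Hence $t_{j+1}$ is a prefix of $v$, and all later blocks lie in $v[2:]$. The same statement now gives
$$j\xrightarrow{v[1:\ell]}j+1\xrightarrow{v[2:]}r\qquad\text{for }|t_{j+1}|\le\ell\le|v|.$$
So the predicate in line 6 is true for these $\ell$.

Conversely, suppose that $j\xrightarrow{v[1:\ell]}l\xrightarrow{v[2:]}r$ for some $l$. Then $l>j$, so $\ell\ge|t_{j+1}|$. The only transition in line 6 is therefore $\ell=|t_{j+1}|$.

The new state is $(t_1,\dots,t_{j+1};v[2:])$. The relation $i\xrightarrow{v[2:]}r$ holds for $i=j+1$ and fails for $i=j$. By Lemma 1(1), it fails for all smaller $i$. Thus the new state is true. ∎

**Lemma 4:** Given $(t_1,\dots,t_r)$, each iteration of *FindGaps* turns a true state into a true state. If its final state is true, its output is $\pi(c)$.

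**Proof.** By (1), the predicate in line 2 is $x\ge|\alpha_j|$. Since $1\le|\alpha_j|\le n$, its only transition is $|\alpha_j|$. Finally, $G(|\alpha_0|,\dots,|\alpha_r|)=\pi(c)$. ∎

To obtain a bound that does not depend on $n$, we use a second way of finding the blocks. It proceeds from long blocks to short ones.

**Lemma 5:** Given $w^\circ$ and $c$, the list $(t_1,\dots,t_r)$ can be found in time polynomial in $n$ with $O(|\pi|\log\sigma)$ membership queries.

**Proof.** Let $F_\ell$ list the distinct substrings of $w^\circ$ of length $\ell$. It has at most $\min\{n,\sigma^\ell\}$ entries. Let $V_\ell$ consist of $n$ copies of $(F_1,\dots,F_\ell)$, with $V_0$ empty. Every list of at most $n$ blocks, each of length at most $\ell$, is a subsequence of $V_\ell$.

By Lemma 1(2) and (5), $\langle V_\ell\rangle\in L(\pi)$ if and only if no block is longer than $\ell$. We can thus find the largest block length $\lambda$, taken to be $0$ if $r=0$, with $\lambda+1$ queries.

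We treat $\ell=\lambda,\lambda-1,\dots,1$ in turn. Suppose that the sublist $(y_1,\dots,y_h)$ of blocks longer than $\ell$ is known. These blocks divide the others into $h+1$ possibly empty slots. It suffices to find, for each slot, the list $P$ of its blocks of length exactly $\ell$.

*A subsequence test.* Given strings $f_1,\dots,f_b$ of length $\ell$, start with the list
$$(V_\ell,y_1,V_\ell,\dots,y_h,V_\ell).$$
Replace the copy of $V_\ell$ belonging to the chosen slot by
$$(V_{\ell-1},f_1,V_{\ell-1},\dots,f_b,V_{\ell-1}),$$
and call the result $Y$. We claim that $\langle Y\rangle\in L(\pi)$ if and only if $P\preceq(f_1,\dots,f_b)$.

The "if" part is Lemma 1(5). Conversely, in an embedding, the blocks longer than $\ell$ lie in the entries $y_1,\dots,y_h$. The total lengths are equal and order is preserved, so each of these blocks fills its own entry. The blocks of $P$ then lie in the replaced part. There only the entries $f_i$ are long enough, and each holds at most one of them. This proves the claim.

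*Finding $P$.* Let $\varphi$ be the number of entries of $F_\ell$, and let $F_\ell^e$ consist of $e$ copies of $F_\ell$. Find the least $e\ge0$ with $P\preceq F_\ell^e$. This takes at most $|P|+1$ tests. We maintain a factorization $P=(P',P'')$, with $P'$ known, and a suffix $Z$ of $F_\ell^e$ such that:

- $P''\preceq Z$;
- if $P''$ is non-empty, this relation fails once the first $\varphi$ entries of $Z$ are deleted (all entries, if there are fewer).

Initially $P'$ is empty and $Z=F_\ell^e$. We can test $P''\preceq Z'$ for any $Z'$, because it is equivalent to $P\preceq(P',Z')$. In particular, one test decides whether $P''$ is empty.

If it is not, then $\lceil\log\varphi\rceil$ tests find the shortest suffix $(f,Z')$ of $Z$ that contains $P''$. By minimality, $f$ is the first entry of $P''$. Move $f$ from $P''$ to $P'$ and set $Z:=Z'$.

The first condition clearly persists. If the second failed, the first $\varphi$ entries of $Z'$ would contain $f$, and the remaining entries would contain the new $P''$. The old $P''$ would then be a subsequence of $Z'$, contrary to minimality.

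Thus one slot costs $O(1+|P|\,\ell\log\sigma)$ queries. Over all $\ell$, the number of slots is at most $\lambda+\sum_i|t_i|\le2|\pi|$, and the products $|P|\ell$ add up to $\sum_i|t_i|\le|\pi|$. All lists have size polynomial in $n$. ∎

**Proof of Theorem 1.** By Lemmas 2–4, *LearnPattern* outputs $\pi_*$. It runs in polynomial time because each iteration of *FindBlocks* shortens $z$.

Consider a group of at most $k$ calls of *Search* whose results add up to at most $n+1$. Pad the results with ones to obtain $k$ numbers, whose sum is at most $3n$. By concavity of the logarithm, the group costs at most $2k\log(6n/k)=O(k\log(2n/k))$ queries.

Each search in line 1 of *LearnPattern* is such a group. For each $c$, *FindBlocks* has at most $r+1\le k$ iterations. Its results in line 3 add up to at most $n+1$, and its results in line 6 add up to at most $m$. The $r+1$ results in *FindGaps* also add up to at most $m$. There are at most eight groups, so the total is $O(k\log(2n/k))$.

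Since $2\log(2x)\le2x$ for positive integers $x$, line 1 of *LearnPattern* and the calls of *FindGaps* also cost only $O(m)$ queries. Now run *FindBlocks* and the procedure of Lemma 5 side by side, alternating their queries, and use the result of whichever finishes first. The resulting algorithm satisfies both bounds. ∎

## 4. A Query-Optimal Algorithm for Every Subclass and Every Example

Theorem 1 measures the target by two particular parameters. The next theorem allows any measure of description length.

**Theorem 2:** Let $w\in\Sigma^+$.

1. Let $\mu$ assign non-negative rational weights of total at most 1 to the patterns in $\mathcal{RP}(w)$. A deterministic algorithm, given $w$ and $\mu$, identifies every target with $\mu(\pi_*)>0$ using at most
$$15\left(\left\lfloor\log\frac1{\mu(\pi_*)}\right\rfloor+1\right)$$
membership queries, each of length polynomial in $|w|$.
2. For every non-empty $\mathcal P\subseteq\mathcal{RP}(w)$, the optimal worst-case number of membership queries for deterministically identifying a target in $\mathcal P$ lies between $\lceil\log|\mathcal P|\rceil$ and $15\lfloor\log|\mathcal P|\rfloor$.

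For example, fix any prefix-free binary code for patterns. By Kraft's inequality, a target whose codeword has $b$ bits is identified with at most $15(b+1)$ queries.

### 4.1 Testing a State with Two Queries

We show that the truth of a proposed state can be decided without repeating the computation that led to it. For a non-empty string $u$, let $D(u)$ be the list $(u[1:|u|-1],\,u[2:])$. For non-empty strings $u_1,\dots,u_j$, define $R_1=D(u_1)$ and
$$R_i=\begin{cases}(R_{i-1},\,u_i,\,D(u_i))&\text{if }u_i=u_{i-1},\\ (R_{i-1},\,u_i,\,u_{i-1},\,D(u_i))&\text{otherwise.}\end{cases}$$

**Lemma 6:** For $j\ge1$, the block state $(u_1,\dots,u_j;z)$ is true if and only if
$$\langle u_1,\dots,u_j,z\rangle\in L(\pi)\quad\text{and}\quad\langle R_j,z\rangle\notin L(\pi).$$
For $j=0$, it is true if and only if $\langle z\rangle\in L(\pi)$.

**Proof.** The case $j=0$ is the definition. For $j\ge1$, we first prove two facts by induction on $j$.

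(a) *For every $1\le i\le j$, we have $(u_1,\dots,u_{i-1},D(u_i),u_{i+1},\dots,u_j)\preceq R_j$.*

This is clear for $j=1$. For $i<j$, use the induction hypothesis and the appended entry $u_j$. For $i=j$, the list $R_{j-1}$ contains $(u_1,\dots,u_{j-2})$, and the appended part contains $(u_{j-1},D(u_j))$.

(b) *If $u_i=t_i$ for all $i\le j$, then $0\xrightarrow{R_j}j$ fails.*

The entries of $D(u_j)$ are too short for $t_j$, which settles $j=1$. Let $j\ge2$ and suppose that the relation holds. By the induction hypothesis and Lemma 1(1) and (4), $\pi_{j-2,j}$ embeds in $\langle Y\rangle$, where $Y$ is the appended part. Both $t_{j-1}$ and $t_j$ then lie in the entries of $Y$ before $D(u_j)$.

If $u_j=u_{j-1}$, there is only one such entry, and it is too short for both blocks. Otherwise, comparing total lengths shows that the two blocks fill the two entries $u_j,u_{j-1}$ in this order. This gives $u_{j-1}=u_j$, a contradiction.

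Now suppose that the state is true. The first string is in $L(\pi)$ by (2). If the second were too, we would have $0\xrightarrow{R_j}l\xrightarrow{z}r$ for some $l$. The minimality of $j$ gives $l\ge j$, which contradicts (b) by Lemma 1(1).

Conversely, suppose that both conditions hold. The first gives
$$0=l_0\xrightarrow{u_1}l_1\xrightarrow{u_2}\cdots\xrightarrow{u_j}l_j\xrightarrow{z}r.$$
Fix an embedding for each step. Suppose that, for some $i$, no single block covers all of $u_i$. If no block covers its first letter, all blocks of this step lie in $u_i[2:]$. Otherwise the first block lies in $u_i[1:|u_i|-1]$ and the others lie in $u_i[2:]$.

In either case, Lemma 1 gives $l_{i-1}\xrightarrow{D(u_i)}l_i$. By (a) and Lemma 1(4) and (5), we get $\langle R_j,z\rangle\in L(\pi)$, a contradiction.

Hence $l_i=i$ and $u_i=t_i$ for all $i\le j$, and $j\xrightarrow{z}r$. If $j$ were not the least such index, then $j-1\xrightarrow{z}r$. Since $(t_1,\dots,t_{j-1})\preceq R_j$ by (a), this would again give $\langle R_j,z\rangle\in L(\pi)$. So the state is true. ∎

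Next, let $1\le j\le r+1$, and let $a_0,\dots,a_{j-1}$ be positive integers. Put $t_0=t_{r+1}=\varepsilon$, and define
$$E=e_0Ce_1C\cdots Ce_r,\qquad e_i=\begin{cases}t_i\,c^{a_i-1}\,t_{i+1}&\text{if }0\le i<j,\\ t_{i+1}&\text{if }j\le i\le r.\end{cases}$$

**Lemma 7:** The gap state $(a_0,\dots,a_{j-1})$ is true if and only if
$$G(a_0,\dots,a_{j-1},n,\dots,n)\in L(\pi)\quad\text{and}\quad E\notin L(\pi).$$

**Proof.** By (1), the first condition says that $|\alpha_i|\le a_i$ for all $i<j$. Assume it. We show that $E\in L(\pi)$ exactly when one of these inequalities is strict.

Suppose $|\alpha_i|<a_i$. Place $t_h$ at the beginning of $e_h$ for $0\le h\le i$, and at the end of $e_{h-1}$ for $i<h\le r+1$. The string between $t_h$ and $t_{h+1}$ is
$$\begin{cases}c^{a_h-1}t_{h+1}C&\text{if }h<i,\\ c^{a_i-1}&\text{if }h=i,\\ Ct_hc^{a_h-1}&\text{if }i<h<j,\\ C&\text{if }h\ge j.\end{cases}$$
Each of these belongs to $L(\alpha_h)$. This is immediate in the second and fourth cases.

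In the first case, write $\alpha_h=c^b{\diamond}\beta$. Then $b\le a_h-1$, and $\beta(c)$ is a proper suffix of $C$. The displayed variable takes the non-empty part in between. The third case is symmetric. Thus $E\in L(\pi)$.

Now suppose that $|\alpha_i|=a_i$ for all $i<j$, and that $\pi$ embeds in $E$. If $r=0$, then $E$ is shorter than $\pi$, which is impossible. So let $r\ge1$. As in Lemma 1(2), each block lies within one of the pieces $e_i$.

We show by induction that $t_h$ lies to the right of $e_{h-1}$ for $1\le h\le r$. If $t_1$ lay in $e_0$, counting the letters different from $c$ would force it onto its displayed copy. Only $a_0-1$ positions would remain for $\alpha_0$.

If the claim holds for $h$ and fails for $h+1$, both $t_h$ and $t_{h+1}$ lie in $e_h$. For $h\ge j$, this piece is too short. For $h<j$, the same count forces both blocks onto their displayed copies, leaving only $a_h-1$ positions for $\alpha_h$.

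Consequently $t_r$ lies in $e_r$. If $j\le r$, this piece is empty. If $j=r+1$, it equals $t_rc^{a_r-1}$ and leaves too few positions for $\alpha_r$. Both cases are impossible. ∎

### 4.2 Specifying Sets of Constant Size

In the terminology of [6], the next lemma bounds the extended teaching dimension of $\mathcal{RP}(w)$ by 15.

**Lemma 8:** For every $w\in\Sigma^+$ and every $H\subseteq\Sigma^*$, there are a set $S$ of at most 15 strings and a pattern $\rho$ with the following property. If $\pi_*\in\mathcal{RP}(w)$ and $L(\pi_*)$ agrees with $H$ on $S$, then $\pi_*=\rho$. Given an oracle for $H$, both $S$ and $\rho$ can be computed in time polynomial in $|w|$.

**Proof.** Run Algorithm 1, without the procedure of Lemma 5, and answer every query according to $H$. Whatever the answers are, *FindBlocks* makes at most $n$ iterations, and each entry of $U$ is a non-empty string of length at most $n$. So the run takes polynomial time. Let $\rho$ be its output, or let $\rho=w$ if line 6 is undefined.

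A *round* is line 1 of Algorithm 1, or one iteration of *FindBlocks* or *FindGaps*. The run has at most five parts: line 1 and the four procedure calls. Let $K_i$ consist of the latest state of each part that has performed a round among the first $i$ rounds. Thus $K_0$ is empty. Let $K_f$ be the last of these records.

For a target $\pi_*\in\mathcal{RP}(w)$, call $K_i$ *true* if its states, read in order, are all true. Lemmas 2–4 give two facts.

(i) If $K_{i-1}$ is true and $L(\pi_*)$ agrees with $H$ on the deciding queries of round $i$, then $K_i$ is true. Indeed, the searches of that round then return transitions for the real oracle.

(ii) If $K_f$ is true, then $\pi_*=\rho$.

We attach a set of labelled strings to each state. For the end state $(p,q)$, take $A_{p+1},B_{q+1}$ as positive and $A_p,B_q$ as negative, omitting indices outside $\{1,\dots,n\}$. For a block or gap state, take the at most two strings of Lemma 6 or 7, each enclosed between $s$ and $s'$. In Lemma 7 we use the list returned by *FindBlocks* as the blocks. Let $T_i$ be the union of these sets over the states of $K_i$.

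Each state's set decides its truth provided that the earlier states are true. For the end state this follows from the proof of Lemma 2. Therefore:

(iii) $K_i$ is true if and only if $L(\pi_*)$ is consistent with $T_i$.

If $H$ is consistent with $T_f$, let $S$ consist of the strings of $T_f$. There are at most $4+4\cdot2=12$. Agreement on $S$ implies $\pi_*=\rho$ by (iii) and (ii).

Otherwise, let $i\ge1$ be least such that $H$ is inconsistent with $T_i$. Choose a string $y$ of $T_i$ that witnesses this. Let $S$ consist of the strings of $T_{i-1}$, the deciding queries of round $i$, and $y$. Its size is at most

- $0+4+1$ if $i=1$;
- $10+4+1$ if round $i$ belongs to *FindBlocks*;
- $12+2+1$ if round $i$ belongs to *FindGaps*.

Suppose that $L(\pi_*)$ agrees with $H$ on $S$. Then $K_{i-1}$ is true by (iii), and $K_i$ is true by (i). By (iii) again, $L(\pi_*)$ is consistent with $T_i$, so it disagrees with $H$ on $y$. This is a contradiction. Hence no target agrees with $H$ on $S$, and the required property holds vacuously. ∎

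**Proof of Theorem 2.** We use the halving argument of [6] with weights. Let $\mathcal V$ be the set of patterns of positive weight that are consistent with the answers so far. Define
$$H=\bigl\{y\in\Sigma^*:\ \mu(\{\tau\in\mathcal V: y\in L(\tau)\})>\mu(\mathcal V)/2\bigr\}.$$
Membership in $H$ is computed without queries. Obtain $S$ and $\rho$ from Lemma 8, and query all strings of $S$. If all answers agree with $H$, output $\rho$, which is correct. Otherwise update $\mathcal V$ and repeat.

An answer that disagrees with $H$ removes at least half of the weight of $\mathcal V$. The target is never removed. Hence at most $\lfloor\log(1/\mu(\pi_*))\rfloor$ repetitions end in disagreement. This proves part 1.

For part 2, take $\mu$ uniform on $\mathcal P$, and also stop as soon as $|\mathcal V|=1$. Repetition $i$ then takes place only if $|\mathcal P|/2^{i-1}\ge2$, which gives the upper bound. The lower bound holds because different targets must produce different sequences of answers. ∎

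## 5. Discussion

### 5.1 Optimality of Theorem 1

A pattern with $k$ variable runs has length at least $2k-1$. The next theorem matches Theorem 1 throughout this range for $k\ge2$.

**Theorem 3:** Let $\sigma\ge2$, $k\ge2$ and $2k-1\le m\le n$, and put
$$M=\min\{k\log(2n/k),\,m\log\sigma\}.$$
There is a string $w$ of length $n$ such that identifying the patterns in $\mathcal{RP}(w)$ of length at most $m$ with at most $k$ variable runs requires at least $M/24$ queries in the worst case. A randomized learner that succeeds with probability at least $2/3$ on each such target requires at least $M/60$.

**Proof.** Put
$$h=k-1,\qquad \ell=\left\lfloor\frac{m-1}h\right\rfloor-1,\qquad b=\left\lfloor\frac{n-1}h\right\rfloor-1.$$
Then $1\le\ell\le b$ and $h\ge k/2$. Since $\lfloor x\rfloor-1\ge x/3$ for $x\ge2$, we have $\ell\ge m/(3k)$ and $b\ge n/(3k)$.

Let $\ell'=\min\{\ell,\lceil b/2\rceil\}$. There is a cyclic string of length $\sigma^{\ell'}$ in which each string of length $\ell'$ occurs exactly once [15]. Let $y$ consist of the first $b$ letters of its periodic repetition. The number of distinct substrings of $y$ of length $\ell'$ is
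$$\min\{\sigma^{\ell'},\,b-\ell'+1\}\ge\min\{\sigma^\ell,\,b/2\}.$$
Let $F$ consist of these substrings and $\varepsilon$. Put
$$w=(0y)^h\,0^{\,n-h(b+1)},\qquad \mathcal P=\{{\diamond}f_1{\diamond}f_2\cdots{\diamond}f_h{\diamond}:\ f_1,\dots,f_h\in F\}.$$
The last exponent in $w$ is positive, so $\mathcal P\subseteq\mathcal{RP}(w)$. Each member has at most $k$ variable runs and length at most $h(\ell+1)+1\le m$. Also $|\mathcal P|=|F|^h\ge2$. Bernoulli's inequality gives $(1+n/(6k))^{12}\ge2n/k$, so
$$\log|\mathcal P|\ge\frac k2\min\left\{\frac m{3k}\log\sigma,\ \log\Bigl(1+\frac n{6k}\Bigr)\right\}\ge\frac M{24}.$$

A deterministic learner with at most $d$ queries succeeds on at most $2^d$ targets, which proves the first claim. For a randomized learner, averaging over its random choices gives $2^d\ge\frac23|\mathcal P|$. Since $|\mathcal P|\ge2$, this implies $d\ge\frac25\log|\mathcal P|\ge M/60$. ∎

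For $k=1$ there are no blocks, and the procedure of Lemma 5 stops after one query. The algorithm of Theorem 1 then uses $O(\log(2m))$ queries. The patterns $\diamond,\dots,\diamond^m$ show that this order is also optimal for $m\ge2$.

### 5.2 Comparison with the Previous Algorithm

For $k=\Theta(n)$, Theorem 3 shows that the linear bound of [5] has the right order. For $k=o(n)$, Theorem 1 uses $o(n)$ queries.

The saving requires longer queries. The algorithm of [5] never asks about a string longer than $w$. The queries of *LearnPattern* have length $O(kn)$, and those of Lemma 5 have polynomial length.

Some increase is unavoidable. Consider the constant pattern $w$ and the $n$ patterns obtained from it by replacing one letter with $\diamond$. A string of length at most $n$, other than $w$, belongs to at most one of these $n$ languages. A deterministic learner restricted to such strings therefore needs $n$ queries when the target is $w$.

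The algorithm of Theorem 2 runs in time polynomial in $n$ and in the size of an explicit table of $\mu$. That table can be exponentially large in $n$. We claim time polynomial in $n$ alone only for Theorem 1.

## 6. Conclusion

We have replaced the $O(n)$ bound for learning regular pattern languages from one positive example by $\Theta(\min\{k\log(2n/k),\,m\log\sigma\})$ for $k\ge2$, attained in deterministic polynomial time. We have also shown that, for every subclass and every example, the logarithm of the number of candidates determines the query complexity within a factor of 15. The best possible value of this factor remains open, as does the extension of both results to linear tree patterns.

## References

[1] D. Angluin, "Finding patterns common to a set of strings," J. Comput. Syst. Sci., vol.21, no.1, pp.46–62, 1980.

[2] D. Angluin, "Queries and concept learning," Machine Learning, vol.2, no.4, pp.319–342, 1988.

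[3] A. Marron, "Learning pattern languages from a single initial example and from queries," Proc. COLT'88, pp.345–358, 1988.

[4] S. Matsumoto and A. Shinohara, "Learning pattern languages using queries," Proc. EuroCOLT'97, LNAI, vol.1208, pp.185–197, 1997.

[5] S. Matsumoto, T. Uchida, T. Shoudai, Y. Suzuki, and T. Miyahara, "An efficient learning algorithm for regular pattern languages using one positive example and a linear number of membership queries," IEICE Trans. Inf. & Syst., vol.E103-D, no.3, 2020. DOI: 10.1587/transinf.2019FCP0009.

[6] T. Hegedűs, "Generalized teaching dimensions and the query complexity of learning," Proc. COLT'95, pp.108–117, 1995.

[7] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins, "How many queries are needed to learn?," J. ACM, vol.43, no.5, pp.840–862, 1996.

[8] Z. Gao, Z. Mazadi, R. Meloche, H.U. Simon, and S. Zilles, "Distinguishing pattern languages with membership examples," Information and Computation, vol.256, pp.348–371, 2017.

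[9] F. Bayeh, Z. Gao, and S. Zilles, "Erasing pattern languages distinguishable by a finite number of strings," Proc. ALT 2017, PMLR, vol.76, pp.72–108, 2017.

[10] Z. Gao, "The teaching complexity of erasing pattern languages with bounded variable frequency," arXiv:1905.07737, 2019.

[11] S. Matsumoto and A. Shinohara, "Learnability of subsequence languages," RIMS Kôkyûroku, vol.950, 1996.

[12] S.M. Mousawi, P. San Pietro, and S. Zilles, "Learning shuffle ideals with membership queries and contrastive examples," arXiv:2609.32820, 2026.

[13] G. Fici, N. Prezza, and R. Venturini, "Adaptive learning of compressible strings," arXiv:2011.07143, 2020.

[14] J.L. Bentley and A.C. Yao, "An almost optimal algorithm for unbounded searching," Information Processing Letters, vol.5, no.3, pp.82–87, 1976.

[15] T. van Aardenne-Ehrenfest and N.G. de Bruijn, "Circuits and trees in oriented linear graphs," Simon Stevin, vol.28, pp.203–217, 1951.
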